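\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref,enumitem,bm}
\usepackage[margin=30mm]{geometry}

\newcommand{\vp}{\varphi}
\newcommand{\mv}{\overline{\varphi}}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\pdnu}{\partial_{\bm n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bw}{\bm{w}}
\newcommand{\no}[1]{\| #1 \|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
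\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Approximate controllability of a phase field tumour model with
mechanical effects by two spatially constant drugs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which tumour configurations can be produced by systemic therapy in
a Cahn--Hilliard model with chemotaxis, nutrient diffusion, linear elasticity
and stress-inhibited growth. The only controls are two non-negative drug
concentrations that depend on time alone. We show that symmetry is the only
obstruction. On a smooth bounded domain in two or three dimensions, every target
$\vp_\Omega \geq -1$ that shares the symmetries of the initial tumour within the
domain can be approximated in $L^2$ at any prescribed time. In particular, if
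the domain or the initial tumour has no symmetry, then every tumour shape can be
approximated. The drugs are never given simultaneously, and the total infusion
time can be made arbitrarily small. As a consequence we identify the limit of
the optimal final states in the sparse optimal control problem of Garcke, Lam
and Signori when the penalties and the upper bounds on the doses are removed.
\end{abstract}

\section{Introduction}
When a drug is delivered through the bloodstream, the physician decides on the
timing and the dose, but not on the place where the drug acts. The harm caused
by a solid tumour, however, depends on its shape and position, which determine
the stress exerted on nearby organs, and this stress in turn inhibits
proliferation \cite{Helm}. One would therefore like to know how much influence a
systemic therapy has on the geometry of a tumour, beyond its total mass.

For phase field tumour models this question underlies a large literature on
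optimal control, where the distance to a desired configuration is minimised,
see, e.g., \cite{ColliOpt,CRS,GLR,ST}. We work with the mechanical model of
Garcke, Lam and Signori \cite{GLS1,GLS2}. Let $\Omega \subset \R^d$,
$d \in \{2,3\}$, be a bounded connected open set with $C^\infty$ boundary
$\Gamma$. Let $\Gamma_D$ and $\Gamma_N$ be disjoint, non-empty, relatively open
subsets of $\Gamma$ whose closures cover $\Gamma$. For $T>0$ the system reads
\begin{subequations}\label{state}
\begin{alignat}{2}
\vp_t &= \Delta \mu + U &&\quad\text{in } Q := \Omega\times(0,T), \label{s:vp}\\
\mu &= -\Delta\vp + \Psi'(\vp) - \chi\si - \cT : \E^* &&\quad\text{in } Q, \\
\beta\si_t &= \Delta\si + S &&\quad\text{in } Q, \label{s:si}\\
\bm 0 &= \dv \cT, \quad \cT = \C(\E(\bu) - \bar\E - \vp\E^*)
  &&\quad\text{in } Q, \label{s:el}\\
0 &= \pdnu\vp = \pdnu\mu = \pdnu\si + \kappa(\si-\si_B)
  &&\quad\text{on } \Gamma\times(0,T), \\
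\bu &= \bm 0 \text{ on } \Gamma_D, \quad \cT\bm n = \bm g \text{ on } \Gamma_N
  &&\quad\text{for } t \in (0,T), \label{s:bc}\\
\vp(0) &= \vp_0, \quad \si(0) = \si_0 &&\quad\text{in } \Omega,
\end{alignat}
\end{subequations}
with source terms
\begin{align*}
U = \lambda_p \si f(\vp) g(\cT) - (\lambda_a + m(t))k(\vp), \qquad
S = -h(\vp)(\lambda_c\si - s(t)) + B(\si_c - \si).
\end{align*}
The phase field $\vp$ equals $1$ in the tumour and $-1$ in healthy tissue,
$\mu$ is the chemical potential, $\si$ the nutrient, $\bu$ the displacement,
$\E(\bu)$ its symmetric gradient and $\cT$ the stress. The functions $f,h,k$
interpolate between $0$ in healthy tissue and $1$ in the tumour. The factor $g$
describes the inhibition of growth by stress. Our assumptions cover
\begin{align}\label{eg:g}
g(\bm A) = (1+|\bm A|^2)^{-1/2}, \qquad g(\bm A) = (1+|\bm A|)^{-1}, \qquad
g \equiv 1,
\end{align}
which are the choice of \cite{GLS2}, the choice of \cite{GLS1} and the case
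without inhibition. The controls are the cytotoxic coefficient $m(t) \geq 0$ and
the coefficient $s(t) \geq 0$ of a drug that acts on the nutrient supply. The
latter is called antiangiogenic in \cite{GLS2}. We keep the signs of that paper,
with which $s \geq 0$ raises the nutrient level inside the tumour.

In \cite{GLS2} a cost functional containing
$\no{\vp(T)-\vp_\Omega}_{L^2}^2$ is minimised, and the optimal drug
concentrations are shown to be sparse in time. This leaves open how close to
$\vp_\Omega$ one can come. Since $m$ and $s$ are two scalar functions of one
sign that carry no spatial information, one might expect that few shapes can be
approached. Our main result, Theorem \ref{thm:main}, shows the opposite. With
the boundary supply $\si_B$ and the load $\bm g$ kept fixed,
\begin{quote}
\emph{every target $\vp_\Omega \geq -1$ that is invariant under the isometries
of $\Omega$ preserving the initial tumour can be approximated at any given time
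$T>0$.}
\end{quote}
When the remaining data share these symmetries, the condition on $\vp_\Omega$ is
also necessary. The initial datum need not be small or generic, and no
condition on the spectrum of $\Omega$ is imposed.

Global approximate controllability by finitely many scalar controls goes back to
the saturation method of Agrachev and Sarychev \cite{AS}, which was adapted to
bilinear controls in \cite{DN}. It has been established for nonlinear heat
equations on tori \cite{DPU}, for the Cahn--Hilliard equation with additive
\cite{HMT} and bilinear \cite{MM} controls, and, through a Stone--Weierstrass
argument, for forced equations on compact manifolds \cite{BDP}. In these works
the controls multiply prescribed spatial profiles, such as low Fourier modes,
that are selected to satisfy a saturation condition, and no sign is imposed on
the controls. For a spatially constant control, the closest result we know of is
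due to Boulard \cite{Bou}: the linear Dirichlet heat equation with a uniform
source is approximately controllable on a generic domain. There, a single
eigenfunction with zero mean is an obstruction. To our knowledge,
Theorem \ref{thm:main} is the first global controllability result for a
nonlinear parabolic system in several space dimensions by non-negative,
spatially constant controls in which the obstruction is identified on every
smooth domain.

The proof has three parts. First we construct a treatment cycle. Alternating
pulses of the two drugs record an increasing function of $\vp$ in the nutrient.
The nutrient then drives $\vp$ to large values, where \eqref{s:vp} becomes a
linear heat equation, and chemotaxis copies the record back to $\vp$ through a
high-pass filter determined by $m$. Second, we show that increasing functions
and high-pass filters, together with the boundary layer of the nutrient,
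generate a vector lattice that is invariant under the heat semigroup. For this
we store several functions at once on finely interlaced subsets of $\Omega$.
The conjugations used here are in the spirit of \cite{AS}, and the bookkeeping
resembles the register model for narrow neural networks in \cite{KL}. Third, we
prove that such a lattice consists of all functions invariant under a group of
isometries. This is an analogue, for domains with boundary, of the
correspondence between Laplacian algebras and manifold submetries due to Mendes
and Radeschi \cite{MR}, see also \cite{LMR}. Its local geometry goes back to
\cite{GG,LC}.

The result describes what the model permits, and it is not a clinical protocol.
The doses grow without bound as the accuracy increases, $\vp$ leaves the
interval $[-1,1]$ by a large amount at intermediate times, and the final
nutrient level is not controlled. The proof uses the quartic potential and the
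positivity of $\beta$, $\chi$, $\kappa$ and $\lambda_p$. Singular potentials and
the quasistatic case $\beta=0$ are not covered.

Section \ref{sec:pre} contains the assumptions and Section \ref{sec:main} the
main result. Treatment cycles are analysed in Section \ref{sec:cycle}, and the
functions they generate are identified in Section \ref{sec:sat}. In
Section \ref{sec:end} we complete the proof and return to the optimal control
problem.

\section{Mathematical setting and previous results}\label{sec:pre}
\subsection{Notation and useful preliminaries}
Function spaces are taken over $\Omega$ unless indicated otherwise. We write
$\no{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$,
$\langle\cdot,\cdot\rangle$ for the pairing of $(H^1)'$ with $H^1$,
$\overline y$ for the mean value of $y$, and
$H^2_{\bm n} := \{y \in H^2 : \pdnu y = 0\}$. Eigenfunctions are always those of
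the Neumann Laplacian. The Euclidean isometries mapping $\Omega$ onto itself
form a compact group. For a closed subgroup $G$ we set
\[
L^2_G := \{ y \in L^2 : y\circ\iota = y \text{ for all } \iota \in G\}.
\]

Let $P_\theta$ be the Neumann heat semigroup, and let $R_t$ be the semigroup of
$\beta v_t = \Delta v$ with $\pdnu v + \kappa v = 0$. We use the following
standard facts. Both semigroups are injective, order preserving, contractive on
$L^2$ and $L^\infty$, and strongly continuous on $H^1$, $L^2$ and $(H^1)'$. They
commute with the isometries of $\Omega$. For positive times they map $(H^1)'$
compactly into $L^2$, and the images are smooth in $\overline\Omega$ and real
analytic in $\Omega$. Moreover $R_tv>0$ in $\Omega$ if $t>0$ and
$0 \leq v \not\equiv 0$, and $R_t1$ is non-increasing in $t$. As $d\leq 3$, the
Gagliardo--Nirenberg inequalities give, for $0<t\leq T$,
\begin{align}\label{GN}
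\no{R_t v}_{W^{1,4}} \leq C t^{-7/8}\no{v}, \qquad
\no{y}_{L^\infty} \leq C \no{y}^{1/4}\no{y}_{H^2}^{3/4}.
\end{align}

Let $\delta_\Gamma \in (H^1)'$ be the surface measure of $\Gamma$ and set
$D_t := (1-R_t1)/t$. Since $R_t 1 \to 1$ in $H^1$, the weak form of the Robin
problem gives the first of the following limits as $t \to 0$:
\begin{align}\label{layer}
D_t \to \tfrac{\kappa}{\beta}\delta_\Gamma \text{ and }
P_t\delta_\Gamma \to \delta_\Gamma \text{ in } (H^1)', \qquad
D_t \to 0 \text{ and } P_t\delta_\Gamma \to 0 \text{ in measure}.
\end{align}
The last two follow by testing with cut-off functions, because $D_t$ and
$P_t\delta_\Gamma$ are non-negative. Finally, the integral
\begin{align}\label{rho}
\rho := \int_0^\infty e^{-\theta}P_\theta\delta_\Gamma \, d\theta
\end{align}
converges in $L^2$ to the solution of $\rho - \Delta\rho = 0$,
$\pdnu\rho = 1$. This function is smooth in $\overline\Omega$, real analytic in
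$\Omega$ and not constant.

\subsection{Assumptions and previous results}
The following hypotheses are in force throughout.
\begin{enumerate}[label=$(\mathrm{A\arabic*})$, ref=$\mathrm{A\arabic*}$]
\item \label{ass:par} The constants $\beta,\chi,\kappa,\lambda_p$ are positive,
the constants $B,\lambda_a,\lambda_c,\si_c$ are non-negative,
$\bm g \in L^2(\Gamma_N)^d$ and $0 \leq \si_B \in L^\infty(\Gamma\times(0,T))$.
The matrices $\bar\E$ and $\E^*$ are constant and symmetric. The elasticity
tensor $\C$ is constant, has the usual symmetries and is positive definite on
symmetric matrices.
\item $\Psi(r) = \frac14(r^2-1)^2$.
\item The functions $f,h,k$ are Lipschitz and non-decreasing. They vanish on
$(-\infty,-1]$, are positive on $(-1,\infty)$ and equal $1$ on $[1,\infty)$.
\item \label{ass:g} The function $g$ is Lipschitz, satisfies
$g(\bm A) \geq g_0/(1+|\bm A|)$ for some $g_0>0$, and has a finite limit
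$g_\infty \geq 0$ as $|\bm A| \to \infty$. If $g$ is not constant, then no
affine displacement with strain $\E^*$ vanishes on $\Gamma_D$.
\item \label{ass:ini} $\vp_0 \in H^1$, the set $\{\vp_0>-1\}$ has positive
measure, and $0 \leq \si_0 \in L^\infty$.
\end{enumerate}
The last condition in \eqref{ass:g} says that uniform growth produces stress. It
holds if $\E^*$ is definite, and also if $\E^* \neq 0$ and $\Gamma_D$ is not
contained in a hyperplane. We extend $\si_B$ by zero for $t>T$, and we set
\[
\ell := \lambda_p g_\infty, \quad \omega := \ell/\chi, \quad
b := (B+\lambda_c)/\beta, \quad
M := \max(\si_c, \no{\si_B}_{L^\infty}, \no{\si_0}_{L^\infty}).
\]

\begin{thm}[{\cite[Thm.~1]{GLS2}, based on \cite{GLS1}}]\label{thm:state}
For non-negative $m,s \in L^\infty(0,T)$ there is a unique weak solution of
\eqref{state}, with
\begin{align*}
&\vp \in H^1(0,T;(H^1)') \cap L^\infty(0,T;H^1) \cap L^2(0,T;H^2_{\bm n}),
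\qquad \mu \in L^2(0,T;H^1), \\
&\si \in H^1(0,T;(H^1)') \cap L^2(0,T;H^1), \qquad
\bu \in L^\infty(0,T;(H^1)^d),
\end{align*}
and $0 \leq \si(t) \leq M + \beta^{-1}\int_0^t s$.
\end{thm}

\begin{remark}
The upper bound for $\si$ stated in \cite{GLS2} omits the contribution of $s$.
The bound above is a spatially constant supersolution of \eqref{s:si}, and the
existence proof in \cite[Sec.~3]{GLS1} applies with its value at $t=T$ as the
truncation level.
\end{remark}

By Korn's inequality, \eqref{s:el} and \eqref{s:bc} determine the stress as
$\cT[\vp] = \cT[0] + L\vp$, where $L$ is a bounded linear map from $L^2$ to
$(L^2)^{d\times d}$. Hence, for all $\zeta \in H^2_{\bm n}$,
\begin{align}\label{weak}
\langle \vp_t,\zeta\rangle
= (-\Delta\vp + \vp^3 - \chi\si + \cL(\vp), \Delta\zeta) + (U,\zeta),
\end{align}
where $\cL(\vp) := -\vp - \cT[\vp]:\E^*$ satisfies
$\no{\cL(\vp)} \leq C(1+\no{\vp})$. We have $L1 = \C(\E(\bu_1)-\E^*)$, where
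$\bu_1$ vanishes on $\Gamma_D$ and solves a homogeneous elliptic system with
constant coefficients. Thus $L1$ is real analytic in $\Omega$. If $g$ is not
constant, then $L1 \not\equiv 0$ by \eqref{ass:g}, and so $L1 \neq 0$ a.e. In
all cases,
\begin{align}\label{glim}
c_n \to \infty \text{ and } \vp_n/c_n \to 1 \text{ in } L^2
\quad \Longrightarrow \quad g(\cT[\vp_n]) \to g_\infty \text{ in measure}.
\end{align}
For the nutrient we use Duhamel's formula from an initial time $t_0$,
\begin{equation}\label{duh}
\begin{aligned}
\si(t) &= e^{-b(t-t_0)}R_{t-t_0}\si(t_0) + \si^\flat(t) \\
&\quad + \frac1\beta\int_{t_0}^t e^{-b(t-t')}R_{t-t'}
\big( s h(\vp) + \lambda_c(1-h(\vp))\si \big)\, dt'.
\end{aligned}
\end{equation}
Here $\si^\flat$ is the contribution of the sources $B\si_c$ and $\kappa\si_B$,
and $\no{\si^\flat(t)}^2 \leq C(t-t_0)$. All three terms on the right-hand side
are non-negative.

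\section{The controllability problem}\label{sec:main}
A \emph{protocol} is a pair $(m,s)$ of bounded, piecewise continuous,
non-negative functions of time with $ms=0$. Its \emph{infusion time} is the
measure of the set $\{m+s>0\}$.

\begin{thm}\label{thm:main}
Assume \eqref{ass:par}--\eqref{ass:ini}, let $T>0$, and let $G$ be the group of
isometries of $\Omega$ that leave $\max(\vp_0,-1)$ invariant. For every
$\vp_\Omega \in L^2_G$ with $\vp_\Omega \geq -1$ and every $\eps>0$ there is a
protocol with infusion time less than $\eps$ such that
\[
\no{\vp(T) - \vp_\Omega} < \eps.
\]
In particular, if $G$ is trivial, this holds for every $\vp_\Omega \in L^2$ with
$\vp_\Omega \geq -1$. Conversely, if the data are $G$-invariant, then
$\vp(T) \in L^2_G$ for all bounded non-negative controls, so that no target
outside $L^2_G$ can be approximated.
\end{thm}

Here the data are called $G$-invariant if, for each isometry
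$\iota(x) = Ox + x_0$ in $G$, the objects $\vp_0$, $\si_0$, $\si_B(\cdot,t)$,
$\Gamma_D$ and $\Gamma_N$ are invariant under $\iota$,
$\bm g\circ\iota = O\bm g$, and the map $\bm A \mapsto O\bm AO^\top$ fixes
$\bar\E$ and $\E^*$, commutes with $\C$ and leaves $g$ unchanged.

\begin{remark}
The theorem can be applied from any intermediate time at which \eqref{ass:ini}
holds. Thus, if the load or the boundary supply destroys all symmetries of the
tumour at some time before $T$, then again every target $\vp_\Omega \geq -1$ can
be approximated. As $\cT[\cdot]$ is continuous on $L^2$, the final stress
approximates $\cT[\vp_\Omega]$.
\end{remark}

\begin{remark}
Neither drug suffices alone. Integrating \eqref{s:vp} gives
$\mv(T) \geq \mv_0 - \lambda_aT$ if $m=0$, and
$\mv(T) \leq \mv_0 + \lambda_p MT\sup g$ if $s=0$.
\end{remark}

\section{Treatment cycles}\label{sec:cycle}
Let $K_r$, $r\geq0$, be the flow of the ordinary differential equation
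$x' = -k(x)$. Define $\Theta(x) := x$ for $x \geq 1$ and
$\Theta(x) := K_{1-x}(1)$ for $x<1$. Then $\Theta$ is an increasing
homeomorphism of $\R$ onto $(-1,\infty)$, the maps $\Theta$ and $K_r$ are
$1$-Lipschitz, and $K_r\Theta(x) = \Theta(x-r)$. In particular
$K_c(c+y) = \Theta(y)$ for bounded $y$ and large $c$. By density,
\begin{align}\label{down}
c_n \to \infty \text{ and } \vp_n - c_n \to y \text{ in } L^2
\quad\Longrightarrow\quad K_{c_n}\vp_n \to \Theta(y) \text{ in } L^2.
\end{align}
A \emph{profile} of a function $\vp \in L^2$ is a finite sum
\begin{align}\label{profile}
v = \sum_{j=1}^J \alpha_j h(K_{r_j}\vp), \qquad \alpha_j \geq 0, \quad
0 \leq r_1 \leq \dots \leq r_J.
\end{align}
We call a sequence $\vp_n$ of solutions of \eqref{state} \emph{admissible} if it
corresponds to protocols whose infusion times tend to zero. With limits taken in
$L^2$, let
\begin{align*}
\cV(t) &:= \{ \lim v_n : v_n \text{ a profile of } \vp_n(t_n), \
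  \vp_n \text{ admissible}, \ t_n \to t \}, \\
\cH(t) &:= \{ \lim (\vp_n(t) - c_n) : \vp_n \text{ admissible}, \
  c_n \in \R, \ c_n \to \infty \}.
\end{align*}
By diagonal arguments, the graph of $\cV$ is closed and each $\cH(t)$ is closed.
Moreover $\cH(t)$ is invariant under the addition of constants. For
$0 \leq v \in L^2$, $v \neq 0$, and $t>0$ we set
\[
\cI(v,t) := t^{-1/2}\int_0^t\int_\Omega (R_{t'}v)^{1/2}\, dx\, dt'.
\]
This quantity is positive and continuous in $(v,t)$.

\begin{thm}\label{thm:cycle}
There is a constant $C_0$, depending only on the data of the model, with the
following property. Let $0 \leq t_0 < t_1 \leq T$, $t := t_1-t_0$,
$v \in \cV(t_0)\setminus\{0\}$, $\theta>0$ and
$0 \leq \eps \leq \frac12 e^{-\omega\theta}$. Then
\begin{align}\label{cycle}
\Lambda (I - \eps P_\theta)R_t v \in \cH(t_1) \quad \text{for all }
\Lambda > C_0\,\cI(v,t)^{-2}.
\end{align}
\end{thm}

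The next three subsections analyse the phases of one cycle, and the fourth
combines them.

\subsection{Short pulses}
\begin{lem}\label{lem:pulse}
Let $r,\alpha \geq 0$. Consider solutions on time intervals of length
$\delta \to 0$ whose initial states converge to $(\vp^0,\si^0)$ in
$L^2\times L^2$. Their final states converge in $L^2\times L^2$ to
\[
(K_r\vp^0,\si^0) \ \text{ if } (m,s) = (r/\delta,0), \qquad
(\vp^0,\si^0 + \alpha h(\vp^0)) \ \text{ if } (m,s) = (0,\beta\alpha/\delta).
\]
\end{lem}

\begin{proof}
Put $r=0$ in the second case. In both cases $\no{\si}$ is bounded uniformly in
$\delta$, by \eqref{duh} and Gronwall's inequality. Let $\tilde k$ be a
mollification of $k$, let $\tilde\vp$ be a finite linear combination of
eigenfunctions, and let $\psi$ solve $\psi_t = -m\tilde k(\psi)$ with initial
value $\tilde\vp$. Then $\pdnu\psi=0$, and $\psi$ is bounded in
$C^2(\overline\Omega)$ uniformly in $\delta$. We test \eqref{weak} with
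$z := \vp-\psi$. Since $k$ is non-decreasing and
\[
(\vp^3,\Delta z) = -3\int_\Omega \vp^2\nabla\vp\cdot(\nabla\vp-\nabla\psi)\,dx
\leq \frac34\int_\Omega\vp^2|\nabla\psi|^2\,dx,
\]
Young's inequality and the dissipation $\no{\Delta z}^2$ give
\[
\frac{d}{dt}\no{z}^2 \leq \tilde C(1+\no{z}^2)
+ m\big(\no{z}^2 + |\Omega|\,\no{k-\tilde k}_{L^\infty(\R)}^2\big),
\]
with $\tilde C$ independent of $\delta$. Therefore
\[
\limsup_{\delta\to0}\,\sup_t\no{z}^2 \leq
e^r\big(\no{\vp^0-\tilde\vp}^2 + r|\Omega|\,\no{k-\tilde k}_{L^\infty(\R)}^2\big).
\]
Letting $\tilde\vp \to \vp^0$ and $\tilde k \to k$ proves the claim for $\vp$.
In the second case it also shows that $\vp \to \vp^0$ uniformly on the time
interval. The claim for $\si$ then follows from \eqref{duh}.
\end{proof}

\subsection{Free growth}
Next we show that a large amount of nutrient makes $\vp$ large and nearly
constant, in spite of the inhibition by stress. In the following lemma time is
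counted from the start of this phase. Only the bound on $\si_B$ is used, so the
starting time may depend on $N$.

\begin{lem}\label{lem:grow}
Let $(\vp_N,\si_N)$ be solutions with $m=s=0$ such that $\vp_N(0)$ is bounded in
$L^2$ and $\si_N(0)/N \to v \neq 0$ in $L^2$ as $N \to \infty$. Let
$0<t\leq T$.
\begin{enumerate}[label=$(\mathrm{\roman*})$]
\item We have $\si_N(t')/N \to e^{-bt'}R_{t'}v$ in $L^2$, uniformly in
$t' \in [0,T]$.
\item If $t_N \to t$, then $\liminf N^{-1/2}\mv_N(t_N) \geq \gamma_*$. Here
$\gamma_* := \infty$ if $\ell>0$, and $\gamma_* := c_*\cI(v,t)$ if $\ell=0$,
with $c_*>0$ depending only on the data of the model.
\item There is a constant $C$ such that, for large $N$, every subinterval of
$[t/2,T]$ of length $1/N$ contains a time at which $\no{\vp_N-\mv_N} \leq C$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $N$ and write $y := \vp-\mv$, $V := \si/N$ and
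$Q_t := \Omega\times(0,t)$. Constants $C$ do not depend on $N$.

\emph{Step 1: basic estimates.} The energy estimate for \eqref{s:si} bounds $V$
in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$, and hence in $L^3(Q)$. Thus
$\no{U} + |\mv| \leq CN$. Let $\zeta \in H^2_{\bm n}$ solve $-\Delta\zeta = y$
with $\overline\zeta=0$, and set $\no{y}_* := \no{\nabla\zeta} \leq C\no{y}$. We
insert $\zeta$ in \eqref{weak} and use
\[
(\vp^3-\mv^3)y = (\vp^2+\vp\mv+\mv^2)y^2
\geq \tfrac38\mv^2y^2 + \tfrac18y^4.
\]
This gives
\begin{align}\label{Hm1}
\frac{d}{dt}\no{y}_*^2 + \frac34\mv^2\no{y}^2 + \frac14\no{y}_{L^4}^4
\leq CN\no{y} + C\no{y}^2,
\end{align}
and consequently
\begin{align}\label{L4}
\sup_{[0,T]}\no{y}_*^2 + \no{y}_{L^4(Q)}^4 \leq CN^{4/3}.
\end{align}
Taking $\zeta=1$ in \eqref{weak}, we find for $t' \leq t$ that
\begin{align}\label{mass}
-C \leq \mv(t') \leq \mv(t)+C, \qquad
\lambda_pN\int_{Q_t} Vf(\vp)g(\cT) \leq |\Omega|\mv(t) + C.
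\end{align}
By \eqref{ass:g}, \eqref{L4} and \eqref{mass},
\[
\int_{Q_t}\frac{1}{g(\cT)} \leq C_1\int_0^t \big(1+|\mv|+\no{y}\big)\,dt'
\leq C_1t\big(\mv(t) + CN^{1/3}\big),
\]
where $C_1$ depends only on the data of the model. Let
$F_t := Q_t\cap\{\vp\geq1\}$. The Cauchy--Schwarz inequality bounds
$(\int_{F_t}V^{1/2})^2$ by the product of $\int_{F_t}Vg(\cT)$ and
$\int_{Q_t}1/g(\cT)$. Since $V(t') \geq e^{-bT}R_{t'}V(0)$ by \eqref{duh}, we
obtain
\begin{align}\label{CS}
c_*t^{-1/2}\int_{F_t}(R_{t'}v)^{1/2} \leq N^{-1/2}\mv(t) + o(1),
\end{align}
with $c_*>0$ depending only on the data of the model.

\emph{Step 2: $N^{-1/3}\mv(t) \to \infty$ for every $t>0$.} Suppose that
$\mv(t) \leq CN^{1/3}$ along a subsequence. Then $|F_t| \to 0$ by \eqref{CS},
because $R_{t'}v>0$. By \eqref{L4} and \eqref{mass}, the function
$\phi := N^{-1/3}\vp$ is bounded in $L^4(Q_t)$, so its positive part tends to
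zero in $L^1(Q_t)$. As $\overline\phi \geq -CN^{-1/3}$, we get $\phi \to 0$ in
$L^1(Q_t)$, and then in $L^3(Q_t)$. Also $U/N \to 0$ in $L^1(Q_t)$ by
\eqref{mass}.

Let $V_\infty$ be a weak limit point of $V$ in $L^2(0,t;H^1)$. It satisfies
$V_\infty \geq e^{-bT}R_{t'}v>0$. We divide \eqref{weak} by $N$, take an
eigenfunction $\zeta$, integrate against $\eta \in C_c^\infty(0,t)$ and move all
derivatives onto $\eta\zeta$. In the limit only the chemotaxis term survives, so
$\int_0^t\eta\,(V_\infty,\Delta\zeta)\,dt' = 0$. Hence $V_\infty$ does not
depend on $x$. Passing to the limit in the weak form of \eqref{s:si} now gives
\[
\kappa\,\Big|\int_0^t\eta V_\infty\,dt'\Big|\,\Big|\int_\Gamma\zeta\Big|
\leq C(\eta)\no{\zeta} \quad \text{for all } \zeta \in H^1.
\]
Choosing $\zeta=1$ on $\Gamma$ with $\no{\zeta}$ arbitrarily small yields
$V_\infty=0$, a contradiction.

\emph{Step 3: conclusion.} On $\{\vp<1\}$ we have $|y| \geq \mv-1$. Step 2,
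\eqref{mass} and \eqref{L4} therefore show that $|Q\cap\{\vp<1\}| \to 0$. With
the $L^3(Q)$ bound we get $(1-h(\vp))V \to 0$ in $L^2(Q)$, and (i) follows from
\eqref{duh}.

For $t_N=t$ and $\ell=0$, assertion (ii) follows from \eqref{CS}. If $\ell>0$,
then $\inf g>0$, and \eqref{mass} gives $\liminf\mv(t)/N>0$. General sequences
$t_N$ are handled by the first part of \eqref{mass} and the continuity of $\cI$.

By (ii) and \eqref{mass}, $\mv^2/N$ has a positive lower bound on $[t/4,T]$ for
large $N$. On this interval \eqref{Hm1} becomes
\[
\frac{d}{dt}\no{y}_*^2 + c_1N\no{y}^2 \leq CN
\]
with $c_1>0$. Together with \eqref{L4} and $\no{y}_* \leq C\no{y}$, this gives
$\no{y}_* \leq C$ on $[t/2,T]$. Integration over an interval of length $1/N$
bounds the average of $\no{y}^2$ over that interval, which proves (iii).
\end{proof}

\subsection{Controlled descent}
When $\vp$ is large, the diffusivity $\Psi''(\vp)$ is set by the level of $\vp$,
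and the cytotoxic drug can lower this level along any prescribed path. To
describe the path, let $q \in C^1([0,\infty))$ be positive, non-increasing and
constant for large arguments. Define $\gamma$ on $(-\infty,0]$ by
\begin{align}\label{gamma}
\tau(\xi) := -\int_0^\xi q, \qquad \gamma(\tau(\xi)) := (3q(\xi))^{-1/2}.
\end{align}
Then $\gamma$ is positive, non-increasing and of class $C^1$, and it equals
$\gamma_- := (3\inf q)^{-1/2}$ for large $|\tau|$. The inverse of $\tau(\xi)$ is
$\xi(\tau) = \int_\tau^0 3\gamma^2$. We use the fast time $\tau = N(t-t_1)$, we
write $c := N^{1/2}$, and we apply the controls
\begin{align}\label{ctrl}
m = -c^3\gamma'(\tau) \geq 0, \qquad s=0.
\end{align}

\begin{lem}\label{lem:desc}
Let $n \in \mathbb N$, $A>0$ and $\tau_N \in [-n-2,-n]$. Consider solutions with
the controls \eqref{ctrl} for $\tau_N \leq \tau \leq 0$, and set
$y_N := \vp_N - c\gamma$. Suppose that $\no{y_N(\tau_N)} \leq A$ and that
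$\si_N = NV_N + \si_N^\flat$, where, uniformly in $\tau$,
\[
\no{V_N}_{W^{1,4}} + \no{\si_N^\flat} \leq A, \qquad V_N \to w \text{ in } L^2,
\]
with $w$ independent of $\tau$. Then, along a subsequence,
\begin{align}\label{desc}
y_N(0) \to P_{\xi(-n)}Y_n + \int_0^{\xi(-n)} q(\xi)(\ell-\chi\Delta)P_\xi w\,d\xi
\quad \text{in } L^2,
\end{align}
where $\no{Y_n}$ is bounded by a constant that depends on $A$ and $q$ but not on
$n$. The integral is understood through the expansion in eigenfunctions.
\end{lem}

\begin{proof}
We drop the index $N$. By \eqref{weak}, for $\zeta \in H^2_{\bm n}$,
\begin{equation}\label{fast}
\begin{aligned}
\langle y_\tau,\zeta\rangle
&= N^{-1}(-\Delta y + \vp^3 + \cL(\vp) - \chi\si^\flat,\Delta\zeta)
  - \chi(V,\Delta\zeta) + (F,\zeta), \\
F &:= N^{-1}\big(\lambda_p\si f(\vp)g(\cT) - \lambda_ak(\vp)\big)
  + c\gamma'(k(\vp)-1).
\end{aligned}
\end{equation}
Let $E := \{x : y(x,\tau) < -c\gamma(\tau)/2\}$, so that
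$|E| \leq C\no{y}^2/N$. Outside $E$ we have $\vp \geq c\gamma/2 \geq 1$ for
large $N$. In particular $\no{F} \leq C(1+\no{y})$. Taking $\zeta=y$ gives
\begin{align*}
&\frac12\frac{d}{d\tau}\no{y}^2 + \frac1N\no{\Delta y}^2
+ \frac34\gamma^2\int_{\Omega\setminus E}|\nabla y|^2\,dx \\
&\qquad \leq \chi(\nabla V,\nabla y) + \frac CN(c+\no{y})\no{\Delta y}
+ C(1+\no{y}^2).
\end{align*}
The part of $\chi(\nabla V,\nabla y)$ over $\Omega\setminus E$ is handled by
Young's inequality. On $E$ we use the $W^{1,4}$ bound and
$\no{\nabla y}^2 \leq \no{y}\no{\Delta y}$:
\[
\chi\int_E|\nabla V||\nabla y|\,dx \leq C|E|^{1/4}\no{\nabla y}
\leq C\no{y}\big(N^{-1}\no{\Delta y}^2\big)^{1/4}
\leq \frac{1}{4N}\no{\Delta y}^2 + C\no{y}^{4/3}.
\]
We arrive at
\begin{align}\label{onesided}
\frac{d}{d\tau}\no{y}^2 + \frac1N\no{\Delta y}^2
+ \gamma(0)^2\int_{\Omega\setminus E}|\nabla y|^2\,dx \leq C(1+\no{y}^2),
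\end{align}
with $C$ independent of $n$ and $N$. Hence $\no{y(-n)}$ is bounded independently
of $n$ and $N$, and we pass to a subsequence with $y(-n) \to Y_n$ weakly in
$L^2$. From now on constants may depend on $n$.

By \eqref{onesided}, $y$ is bounded in $L^\infty(-n,0;L^2)$, $y/c$ is bounded in
$L^2(-n,0;H^2)$, and $\hat y := \max(y,-c\gamma/2)$ is bounded in
$L^2(-n,0;H^1)$. From \eqref{GN} we get $c^{-1}\no{y}_{L^\infty} \to 0$ in
$L^2(-n,0)$. In particular
\begin{align}\label{trunc}
\no{y-\hat y} \leq |E|^{1/2}\no{y}_{L^\infty} \to 0 \quad \text{in } L^2(-n,0).
\end{align}
The same bounds show that
\[
N^{-1}(\vp^3 - c^3\gamma^3) - 3\gamma^2y = 3\gamma y^2/c + y^3/N \to 0
\quad \text{in } L^1(\Omega\times(-n,0)).
\]
Moreover $F \to \ell w$ in this space, by \eqref{glim} and because
$c|E| \to 0$. For an eigenfunction $\zeta$ with $-\Delta\zeta = \lambda\zeta$,
equation \eqref{fast} therefore reads
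\[
\frac{d}{d\tau}(y,\zeta) = -3\gamma^2\lambda\,(y,\zeta)
+ (\ell+\chi\lambda)(w,\zeta) + o(1) \quad \text{in } L^1(-n,0).
\]
So every Fourier coefficient of $y$ converges uniformly to the corresponding
coefficient of the function $Y$ that solves these equations without the error
term and with $Y(-n) = Y_n$. The explicit solution shows that $Y(0)$ is the
right-hand side of \eqref{desc}. It also gives
$|(Y,\zeta)| \leq |(Y_n,\zeta)| + C|(w,\zeta)|$ uniformly in $\lambda$ and
$\tau$, whence $Y \in C^0([-n,0];L^2)$.

The bound on $\hat y$ and \eqref{trunc} control the high frequencies, so
$y \to Y$ strongly in $L^2(-n,0;L^2)$. Finally, \eqref{onesided} gives
\[
\no{y(0)}^2 \leq \frac1\delta\int_{-\delta}^0\no{y}^2\,d\tau + C\delta
\quad \text{for } 0<\delta<1.
\]
Letting $N \to \infty$ and then $\delta \to 0$, we find
$\limsup\no{y(0)} \leq \no{Y(0)}$. As $y(0) \to Y(0)$ weakly, the convergence is
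strong.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}
Set $C_0 := \chi/c_*^2$. By a diagonal argument and the continuity of $\cI$, we
may assume that $v$ is a profile \eqref{profile} of $\vp(t_0)$ for a fixed
protocol on $[0,t_0]$, and prove \eqref{cycle} with $\cH(t_1)$ replaced by the
following set $\cH'$. It consists of the limits of $\vp_n(t_1)-c_n$, with
$c_n \to \infty$, along continuations of this protocol whose infusion time after
$t_0$ tends to zero. The set $\cH'$ is closed and invariant under the addition
of constants.

Let $q$ be as in \eqref{gamma} with $\gamma_- < \gamma_*$, and let $n$ be so
large that $\gamma = \gamma_-$ on $(-\infty,-n]$. For large $N$ we continue the
protocol as follows.
\begin{enumerate}
\item For $j=1,\dots,J$, apply a pulse of $m$ with $r = r_j-r_{j-1}$, where
$r_0=0$, and then a pulse of $s$ with $\alpha = N\alpha_j$. By
Lemma \ref{lem:pulse}, in a total time less than $1/N$ we reach a state within
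distance $1$ of $(K_{r_J}\vp(t_0), \si(t_0)+Nv)$.
\item Set $m=s=0$. By Lemma \ref{lem:grow} there is a time with
$\tau \in [-n-2,-n-1]$ at which $\mv > c\gamma_-$ and $\no{\vp-\mv} \leq C$.
\item At this time apply a pulse of $m$ with $r = \mv - c\gamma_-$. The map
$K_r$ is $1$-Lipschitz and sends $\mv$ to $c\gamma_-$. If the pulse is short
enough, it therefore ends at some $\tau_N \in [-n-2,-n]$ with
$\no{\vp - c\gamma_-} \leq C+1$.
\item Apply \eqref{ctrl} until the time $t_1$.
\end{enumerate}
The added infusion time is at most $(n+4)/N$. Write $\si = NV + \si^\flat$
according to \eqref{duh}, started at the end of the first phase. From then on
$s=0$, so $\no{\si} \leq CN$. By \eqref{GN}, $V$ is bounded in $W^{1,4}$ during
the last phase, independently of $n$. The last two phases take a time $O(1/N)$.
Hence Lemma \ref{lem:grow}(i) and \eqref{duh} give $V \to w := e^{-bt}R_tv$
uniformly during these phases. Lemma \ref{lem:desc} thus applies with $A$
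independent of $n$, and the right-hand side of \eqref{desc} belongs to $\cH'$.

For bounded measurable $q$, let $M_q$ be the operator that annihilates constants
and multiplies an eigenfunction with eigenvalue $\lambda>0$ by
\[
(\ell+\chi\lambda)\int_0^\infty q(\xi)e^{-\lambda\xi}\,d\xi.
\]
These multipliers are bounded by $C\sup|q|$. Bounded convergence a.e.\ of $q$
therefore implies strong convergence of $M_q$. Subtracting the mean value in
\eqref{desc} and letting $n \to \infty$, we get $M_qw \in \cH'$. Now consider
\[
q^*(\xi) := \frac{\Lambda e^{bt}}{\chi}\,e^{-\omega\xi}
\big(1 - \eps e^{\omega\theta}\,1_{\{\xi>\theta\}}\big),
\]
which is positive and non-increasing. It is a bounded a.e.\ limit of functions
$q$ of the above kind. Indeed, if $\ell>0$ the condition $\gamma_-<\gamma_*$ is
void, and if $\ell=0$ then
$q^* \geq \Lambda/(2\chi) > 1/(3\gamma_*^2)$. Hence $M_{q^*}w \in \cH'$. Since
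$\ell+\chi\lambda = \chi(\omega+\lambda)$, the multiplier of $M_{q^*}$ is
$\Lambda e^{bt}(1-\eps e^{-\lambda\theta})$. So $M_{q^*}w$ differs from the
function in \eqref{cycle} by a constant. \qed

\section{Saturation and symmetry}\label{sec:sat}
We now show that repeated cycles produce every symmetric profile.

\begin{thm}\label{thm:sat}
Let $G$ be as in Theorem \ref{thm:main} and let $0<t_0<T$. Then every bounded
non-negative function in $L^2_G$ belongs to $\cV(t_0)$.
\end{thm}

\subsection{Elementary operations}
Let $\cA$ be the set of non-decreasing Lipschitz functions on $\R$, and let
$\cA_+$ consist of its bounded non-negative elements. For $0<t<T$ define
\[
\cO(t) := \{ y \in L^2 : a(y) \in \cV(t) \text{ for all } a \in \cA_+\}.
\]
Since the graph of $\cV$ is closed, the relations $y_n \in \cO(t_n)$,
$t_n \to t$ and $y_n \to y \in L^2$ in measure imply $y \in \cO(t)$.

\begin{lem}\label{lem:ops}
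In the situation of Theorem \ref{thm:cycle} with $t_1<T$, we have
\begin{align}\label{VO}
(I-\eps P_\theta)R_tv \in \cO(t_1).
\end{align}
Moreover, for $0<t_0<T$, the set $\cO = \cO(t_0)$ is invariant under the maps
\begin{enumerate}[label=$(\mathrm{O\arabic*})$, ref=$\mathrm{O\arabic*}$]
\item \label{O1} $y \mapsto a(y)$ for $a \in \cA$,
\item \label{O2} $y \mapsto y - \eps P_\theta y$ for $\theta>0$ and
$0 \leq \eps \leq \frac12e^{-\omega\theta}$,
\item \label{O3} $y \mapsto y + \lambda\rho$ for $\lambda \in \R$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y$ be the function in \eqref{VO}. For large $\Lambda$,
Theorem \ref{thm:cycle} provides an admissible sequence with
$\vp_n(t_1)-c_n \to \Lambda y$. For $\alpha_j \geq 0$ and $\xi_j \in \R$ we infer
from \eqref{down} that
\[
\alpha_0h(\vp_n(t_1)) + \sum_{j=1}^J\alpha_jh(K_{c_n+\Lambda\xi_j}\vp_n(t_1))
\to \alpha_0 + \sum_{j=1}^J\alpha_jh\big(\Theta(\Lambda(y-\xi_j))\big).
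\]
If the sets $\{y=\xi_j\}$ are null, letting $\Lambda \to \infty$ shows that
$\alpha_0 + \sum_j\alpha_j1_{\{y>\xi_j\}} \in \cV(t_1)$. This condition excludes
only countably many thresholds, so every $a \in \cA_+$ is a uniform limit of
such step functions. This proves \eqref{VO}.

Property \eqref{O1} holds by definition. By truncation it suffices to prove the
other two for bounded $y \in \cO(t_0)$. For $\lambda>0$ and small $t>0$ we have
$y+\lambda/t \in \cV(t_0)$. Applying \eqref{VO} and subtracting a constant gives
\[
(I-\eps P_\theta)(R_ty - \lambda D_t) \in \cO(t_0+t).
\]
We let $t \to 0$ and use both kinds of convergence in \eqref{layer} to obtain
\[
y - \eps P_\theta y + \eps\lambda\tfrac{\kappa}{\beta}P_\theta\delta_\Gamma
\in \cO(t_0).
\]
The limit $\lambda \to 0$ yields \eqref{O2}. The limit $\eps \to 0$ with
$\eps\lambda$ fixed shows that $\cO$ is invariant under the addition of
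$\alpha P_\theta\delta_\Gamma$ for $\alpha \geq 0$. To reverse the sign, note
that
\[
(I-\eps P_\theta)(y + \alpha\eps^{-1}P_t\delta_\Gamma) \in \cO.
\]
By \eqref{layer}, letting $t \to 0$ and then $\eps \to 0$ gives
$y - \alpha P_\theta\delta_\Gamma \in \cO$. Thus the closed linear space
$\{w \in L^2 : \cO + \R w \subset \cO\}$ contains all $P_\theta\delta_\Gamma$.
By \eqref{rho} it contains $\rho$.
\end{proof}

\subsection{Saturation}
Each of the operations \eqref{O1}--\eqref{O3} acts on a single function, and the
first two carry sign restrictions. The next lemma shows that they nevertheless
generate a linear space.

\begin{lem}\label{lem:reg}
Let $\cO \subset L^2$ be closed and invariant under \eqref{O1}--\eqref{O3}, and
let $y_0 \in \cO$. Then $\cO$ contains a closed vector sublattice $H$ of $L^2$
such that $1,\rho,y_0 \in H$ and $P_\theta H \subset H$ for all $\theta>0$.
\end{lem}

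\begin{proof}
\emph{Step 1: localisation.} Let $\psi$ be Lipschitz. For large $\Lambda$ the
function $a(x) := x + \psi(x/\Lambda)$ belongs to $\cA$. So, for $y \in \cO$,
\[
a(y+\Lambda\rho) - \Lambda\rho = y + \psi(\rho+y/\Lambda) \in \cO.
\]
Letting $\Lambda \to \infty$ gives $y+\psi(\rho) \in \cO$. By approximation this
holds for all bounded Borel functions $\psi$.

Let $\Omega_1,\dots,\Omega_J$ be a partition of $\Omega$ into preimages of Borel
sets under $\rho$, and let $a_1,\dots,a_J \in \cA$. We claim that
\begin{align}\label{cell}
\sum_{j=1}^J 1_{\Omega_j}a_j(y) \in \cO \quad \text{for all } y \in \cO.
\end{align}
By truncation we may assume that $y$ is bounded. For large $\Lambda$ there is
$a \in \cA$ with $a(\Lambda j+x) = \Lambda j + a_j(x)$ for all $j$ and
$|x| \leq \no{y}_{L^\infty}$. Adding $\Lambda\sum_j j1_{\Omega_j}$ to $y$,
applying $a$ and subtracting the same function gives \eqref{cell}.

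\emph{Step 2: storing several functions.} Fix $J \geq 2$. Let $\Omega_j^n$ be
the set where the fractional part of $n\rho$ lies in $[(j-1)/J,j/J)$. Since
$\rho$ is analytic and not constant, $\nabla\rho \neq 0$ a.e. Hence, for each
$z \in L^1$, the image of the measure $z\,dx$ under $\rho$ is absolutely
continuous. The Riemann--Lebesgue lemma then gives
$1_{\Omega_j^n} \to 1/J$ weakly* in $L^\infty$ as $n \to \infty$. Define
\[
\cO^J := \Big\{ (y_1,\dots,y_J) \in (L^2)^J : \lim_{n\to\infty}
\dist_{L^2}\Big(\sum_{j=1}^J 1_{\Omega_j^n}y_j, \cO\Big) = 0 \Big\}.
\]
This set is closed and contains $(y_0,\dots,y_0)$. We claim that it is invariant
under each of the following changes of a single entry:
\begin{align}\label{moves}
y_i \mapsto a(y_i), \qquad y_i \mapsto y_i+\rho, \qquad
y_i \mapsto y_i - P_\theta y_j,
\end{align}
where $a \in \cA$, $\theta \geq 0$ and $j \neq i$. The first two follow from
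Step 1, because the maps used there are Lipschitz on $L^2$ uniformly in $n$.

For the third let $\theta>0$. As $P_\theta$ is compact,
$P_\theta\sum_l1_{\Omega_l^n}y_l \to J^{-1}P_\theta\sum_ly_l$ in $L^2$. By
\eqref{O2}, for small $\eps$ we may therefore subtract
$\eps J^{-1}P_\theta\sum_ly_l$ from all entries at once. We multiply each $y_l$
by a factor $\Lambda_l$ before this operation and divide by it afterwards, where
\[
\Lambda_i = 1, \qquad \Lambda_j = J/\eps, \qquad
\Lambda_l = \eps^{-1/2} \text{ for } l \neq i,j.
\]
The $l$-th entry becomes $y_l - \Lambda_l^{-1}(P_\theta y_j + O(\eps^{1/2}))$.
Letting $\eps \to 0$ gives the third change in \eqref{moves}, and the case
$\theta=0$ follows by closedness.

\emph{Step 3: conclusion.} Let $H_0$ be the set of functions obtained from $y_0$
and $\rho$ by finitely many operations $y \mapsto a(y)$ and
$(y,z) \mapsto -P_\theta y - z$, with $a \in \cA$ and $\theta \geq 0$. It is a
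vector lattice that contains the constants and is invariant under $P_\theta$.
The same is true of its closure $H$.

Let $w \in H_0$, so that also $-w \in H_0$. We start from $(y_0,\dots,y_0)$ and
carry out each step in the construction of $-w$ in a new entry. To do so we
first set that entry to zero and then use \eqref{moves}. A copy of an entry is
obtained by changing its sign twice. For all large $J$ this produces an element
of $\cO^J$ in which some entry $y_j$ equals $-w$. We now set every other entry
to zero and subtract $y_j$ from it, and finally we set $y_j$ to zero. The result
shows that $\dist(w - 1_{\Omega_j^n}w,\cO) \to 0$. Therefore
$\dist(w,\cO) \leq J^{-1/2}\no{w}$. As $J$ can be taken arbitrarily large,
$w \in \cO$.
\end{proof}

\subsection{Invariant lattices}
\begin{lem}\label{lem:geo}
Let $H$ be a closed vector sublattice of $L^2$ with $1,\rho \in H$ and
$P_\theta H \subset H$ for all $\theta>0$. Then $H = L^2_{G_H}$, where $G_H$ is
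the group of isometries of $\Omega$ that leave every element of $H$ invariant.
\end{lem}

\begin{proof}
A closed vector sublattice of $L^2$ that contains the constants is the space of
$L^2$ functions measurable with respect to some $\sigma$-algebra. Hence $H$ is
stable under products of bounded elements and under a.e.\ limits that lie in
$L^2$.

\emph{Step 1: an algebra.} Let $\cB$ be the algebra of all
$w \in H\cap C^\infty(\overline\Omega)$ that are real analytic in $\Omega$. It
contains $\rho$ and $P_\theta H$, so it is dense in $H$. For $w \in \cB$,
interior parabolic regularity shows that $(x,\theta) \mapsto P_\theta w(x)$ is
smooth in $\Omega\times[0,\infty)$. Thus $(P_\theta w-w)/\theta \to \Delta w$
pointwise in $\Omega$, and $\Delta w \in \cB$. Consequently
\[
\nabla w\cdot\nabla z = \tfrac12\big(\Delta(wz) - w\Delta z - z\Delta w\big)
\in \cB \quad \text{for } w,z \in \cB.
\]
For $x,x' \in \overline\Omega$ we write $x \sim x'$ if $w(x) = w(x')$ for all
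$w \in \cB$. The function $|\nabla(\rho-P_\theta\rho)|^2 \in \cB$ is at least
$1$ on $\Gamma$, and it tends to zero pointwise in $\Omega$ as $\theta \to 0$.
So no boundary point is equivalent to an interior point.

\emph{Step 2: local symmetries are global.} Let $\iota$ be an isometry of $\R^d$
such that $w\circ\iota = w$ for all $w \in \cB$ on some ball in
$\Omega\cap\iota^{-1}\Omega$. We claim that $\iota \in G_H$. Let $\Omega_0$ be
the component of $\Omega\cap\iota^{-1}\Omega$ that contains this ball. By
analyticity and continuity, $x \sim \iota x$ on $\overline{\Omega_0}$. If
$x \in \pd\Omega_0$, then one of the points $x$ and $\iota x$ lies on $\Gamma$,
and by Step 1 both do. So $\Omega_0$ and $\iota\Omega_0$ are open and closed in
$\Omega$. Both therefore equal $\Omega$, which proves the claim.

\emph{Step 3: local coordinates.} Let $p \geq 1$ be the maximum over
$x \in \Omega$ of the dimension of $\{\nabla w(x) : w \in \cB\}$. Choose
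$\bw = (w_1,\dots,w_p) \in \cB^p$ such that
$D := \det(\nabla w_i\cdot\nabla w_j)$ does not vanish identically. By
analyticity, $\Omega' := \{x \in \Omega : D(x)>0\}$ has full measure. Let $\cB'$
be the algebra of functions $w/D^j$ on $\Omega'$, with $w \in \cB$ and
$j \geq 0$. It is stable under $\Delta$ and under scalar products of gradients,
and it contains the entries $a_{ij}$ of the inverse of
$(\nabla w_i\cdot\nabla w_j)$.

Since $p$ is maximal, near any point of $\Omega'$ each $w \in \cB'$ has the form
$\Phi(\bw)$ with an analytic function $\Phi$, and
\[
(\pd_i\Phi)(\bw) = \sum_j a_{ij}\nabla w_j\cdot\nabla w \in \cB'.
\]
By induction, all derivatives of $\Phi$ are represented by elements of $\cB'$
that do not depend on the chosen point. Hence, if $x \sim x'$ in $\Omega'$, the
same function $\Phi$ represents $w$ near $x$ and near $x'$.

\emph{Step 4: if $x \sim x'$ in $\Omega'$, then $x' = \iota x$ for some
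$\iota \in G_H$.} There are three cases.

\emph{Case $p=d$.} There is a local diffeomorphism $\iota$ with $\iota x = x'$
and $\bw\circ\iota = \bw$. By Step 3 it preserves all elements of $\cB'$, in
particular the functions $\nabla w_i\cdot\nabla w_j$. So $\iota$ is a local
isometry and thus the restriction of an isometry of $\R^d$. Step 2 applies.

\emph{Case $p=1$.} Near $x$ we can choose a function $z$ of $w_1$ with
$|\nabla z| = 1$. Then $\Delta z = \Xi(z)$ for some function $\Xi$, and
$\Delta|\nabla z|^2 = 0$ gives $|\nabla^2z|^2 = -\Xi'(z)$. As $d \leq 3$, the
level sets of $z$ have constant principal curvatures. They are therefore pieces
of parallel lines or planes, of coaxial circular cylinders, or of concentric
circles or spheres \cite{LC}. In the first two situations Step 2 would put a
non-zero translation into $G_H$, which is impossible for bounded $\Omega$. In
the third, Step 2 shows that $G_H$ contains all rotations about the centre,
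which must then be the barycentre $o$ of $\Omega$. The same holds at $x'$. Since
$|\Delta z(x)| = (d-1)/|x-o|$, Step 3 gives $|x-o| = |x'-o|$, and a rotation
maps $x$ to $x'$.

\emph{Case $p=2$, $d=3$.} We construct a Killing field, compare \cite{GG}. Let
$\bt$ be the unit vector field parallel to $\nabla w_1\times\nabla w_2$, so that
$\bt\cdot\nabla w = 0$ for all $w \in \cB'$. Set
$Z\bm\xi := (\bm\xi\cdot\nabla)\bt$ and $\bc := Z\bt$. The range of $Z$ lies in
$\bt^\perp$. Differentiating $\bt\cdot\nabla w = 0$ gives
$\nabla^2w(\bt,\bm\xi) = -\nabla w\cdot Z\bm\xi$. The identities
$\bt\cdot\nabla(\nabla w_i\cdot\nabla w_j) = 0$ then show that $Z$ is
skew-symmetric on $\bt^\perp$. Hence
\[
Z\bm\xi = (\bt\cdot\bm\xi)\bc + \alpha\,\bt\times\bm\xi
\]
for a smooth function $\alpha$, and we compute
\begin{align}\label{vec}
\dv\bt = 0, \qquad \curl\bt = \bt\times\bc + 2\alpha\bt, \qquad
\dv\bc = \operatorname{tr}Z^2 = -2\alpha^2.
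\end{align}
For $w \in \cB$ we have
\[
\bc\cdot\nabla w = -\nabla^2w(\bt,\bt)
= -\Delta w + \sum_{i,j}a_{ij}\nabla^2w(\nabla w_i,\nabla w_j).
\]
This function belongs to $\cB'$, because
\begin{align*}
2\nabla^2w(\nabla w_i,\nabla w_j)
&= \nabla w_i\cdot\nabla(\nabla w_j\cdot\nabla w)
+ \nabla w_j\cdot\nabla(\nabla w_i\cdot\nabla w) \\
&\quad - \nabla w\cdot\nabla(\nabla w_i\cdot\nabla w_j).
\end{align*}
So $\bc = z_1\nabla w_1 + z_2\nabla w_2$ with $z_1,z_2 \in \cB'$. It follows
that $\curl\bc$ is parallel to $\bt$, and that $\dv\bc$ and $|\bc|^2$ belong to
$\cB'$. By \eqref{vec}, $\alpha^2$ and hence $\alpha$ is constant along the
integral curves of $\bt$. Taking the divergence of the second identity in
\eqref{vec} now gives $\bt\cdot\curl\bc = 0$. Thus $\curl\bc = \bm 0$, and
locally $\bc = -\nabla\psi$. The field $\bm X := e^\psi\bt$ satisfies
\[
(\bm\xi\cdot\nabla)\bm X = e^\psi\big((\bt\cdot\bm\xi)\bc
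- (\bc\cdot\bm\xi)\bt + \alpha\,\bt\times\bm\xi\big) \perp \bm\xi,
\]
so it is a non-zero infinitesimal rigid motion. By Step 2 its flow lies in the
compact group $G_H$. It therefore consists of the rotations about an axis.

In cylindrical coordinates about this axis, the elements of $\cB$ are functions
of the radius $\varrho$ and the height $x_3$. The set $\Omega'$ does not meet
the axis, and $|\bc|^2 = \varrho^{-2}$ on $\Omega'$. The argument of the case
$p=d$, applied in the $(\varrho,x_3)$ half-plane, gives a local isometry that
maps the coordinates of $x$ to those of $x'$ and preserves all elements of
$\cB'$. As it preserves $\varrho$, it has the form
$(\varrho,x_3) \mapsto (\varrho,\pm x_3+\mathrm{const})$. Combined with a
rotation about the axis, it defines an isometry of $\R^3$ that maps $x$ to $x'$
and to which Step 2 applies.

\emph{Step 5: conclusion.} Let $z \in C^0(\overline\Omega)$ be $G_H$-invariant.
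By Step 4 it takes equal values at equivalent points of $\Omega'$. By the
Stone--Weierstrass theorem it is a uniform limit of elements of $\cB$ on each
compact subset of $\Omega'$. Hence it is an a.e.\ limit of such elements, and
$z \in H$. Averaging over $G_H$ shows that these functions $z$ are dense in
$L^2_{G_H}$. So $L^2_{G_H} \subset H$, and the reverse inclusion holds by
definition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sat}}
Let $\Phi_0(x) := \int_0^\infty e^{-r}h(K_rx)\,dr$ and $v_0 := \Phi_0(\vp_0)$.
Approximation by Riemann sums shows that $v_0 \in \cV(0)$. The function $\Phi_0$
vanishes on $(-\infty,-1]$, and
\[
\Phi_0(\Theta(\xi)) = \int_0^\infty e^{-r}h(\Theta(\xi-r))\,dr.
\]
The right-hand side is positive and strictly increasing in $\xi$, because
$h\circ\Theta$ is positive, non-decreasing and tends to zero at $-\infty$. Hence
$v_0 \neq 0$ by \eqref{ass:ini}, and the symmetry group of $v_0$ is $G$.

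By \eqref{VO} we have $y_0 := R_{t_0}v_0 \in \cO(t_0)$. As $R_{t_0}$ is
injective and commutes with isometries, the symmetry group of $y_0$ is also $G$.
Lemmas \ref{lem:ops}--\ref{lem:geo} provide a space
$H = L^2_{G_H} \subset \cO(t_0)$ with $y_0 \in H$. Then $G_H \subset G$, and so
$L^2_G \subset \cO(t_0)$. Finally, a bounded non-negative element of $\cO(t_0)$
belongs to $\cV(t_0)$ by definition. \qed

\section{Controllability and optimal final states}\label{sec:end}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By truncation we may assume that $\vp_\Omega = \Theta(z)$ with a bounded
$z \in L^2_G$. If $v \geq \frac12$, then $R_{t'}v \geq \frac12R_T1$ for
$t' \leq T$. Hence there is a constant $C_2$ such that
$C_0\,\cI(v,t)^{-2} < C_2/t$ for all such $v$ and all $t \in (0,T)$.

For small $t>0$ put $\Lambda := C_2/t$ and $v := 1+z/\Lambda \geq \frac12$. By
Theorem \ref{thm:sat} we have $v \in \cV(T-t)$. Theorem \ref{thm:cycle} with
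$\eps=0$ then gives
\[
y^t := \Lambda R_tv - \Lambda = R_tz - C_2D_t \in \cH(T).
\]
Take an admissible sequence with $\vp_n(T)-c_n \to y^t$. We replace the $n$-th
protocol on $(T-\delta_n,T)$ by the pulse $m = c_n/\delta_n$, $s=0$. By
Lemma \ref{lem:pulse} and the continuity of the solution in time, we can choose
$\delta_n<1/n$ so that the new final state is within distance $1/n$ of
$K_{c_n}\vp_n(T)$. By \eqref{down}, these final states converge to
$\Theta(y^t)$, and the infusion times tend to zero.

As $t \to 0$, we have $y^t \to z$ in measure by \eqref{layer}, and
$-1 < \Theta(y^t) \leq \Theta(\no{z}_{L^\infty})$. Thus
$\Theta(y^t) \to \vp_\Omega$ in $L^2$, which proves the first assertion.

If the data are $G$-invariant and $\iota(x) = Ox+x_0$ belongs to $G$, then
$(\vp\circ\iota,\mu\circ\iota,\si\circ\iota,O^\top\bu\circ\iota)$ solves
\eqref{state} with the same controls. Uniqueness gives $\vp(T) \in L^2_G$.
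\end{proof}

We return to the optimal control problem of \cite{GLS2}, with terminal tracking,
fixed boundary supply and non-negative drug concentrations. For $\nu>0$,
consider
\[
J_\nu(m,s) := \frac12\no{\vp(T)-\vp_\Omega}^2
+ \nu\Big(\frac12\no{m}_{L^2(0,T)}^2 + \frac12\no{s}_{L^2(0,T)}^2
+ \no{m}_{L^1(0,T)} + \no{s}_{L^1(0,T)}\Big)
\]
on the set of measurable controls with $0 \leq m,s \leq 1/\nu$. Let $\Pi_G$ be
the orthogonal projection onto $L^2_G$, that is, the average over $G$.

\begin{cor}
Let $\vp_\Omega \in L^2$ with $\vp_\Omega \geq -1$. Suppose that
$\vp_\Omega \in L^2_G$ or that the data are $G$-invariant. Let $\vp_\nu$ be the
states of controls with $J_\nu(m_\nu,s_\nu) - \inf J_\nu \to 0$ as $\nu \to 0$,
for instance of optimal controls. Then
\[
\vp_\nu(T) \to \Pi_G\vp_\Omega \text{ in } L^2, \qquad
\inf J_\nu \to \tfrac12\no{\vp_\Omega - \Pi_G\vp_\Omega}^2.
\]
\end{cor}

\begin{proof}
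Under either hypothesis, every state satisfies
\[
\no{\vp(T)-\vp_\Omega}^2
= \no{\vp(T)-\Pi_G\vp_\Omega}^2 + \no{\vp_\Omega-\Pi_G\vp_\Omega}^2.
\]
Since $\Pi_G\vp_\Omega \geq -1$, Theorem \ref{thm:main} provides protocols for
which the first term on the right-hand side is arbitrarily small. Each fixed
protocol satisfies the constraints for small $\nu$, and its penalty tends to
zero with $\nu$. This gives the limit of $\inf J_\nu$, and the identity above
then gives the limit of $\vp_\nu(T)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, Navier--Stokes equations:
controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005),
108--152.

\bibitem{Bou} V. Boulard, Generic non-vanishing of Dirichlet eigenfunction
averages and absence of symmetries, arXiv:2606.11787.

\bibitem{BDP} R. Buffe, A. Duca and H. Parada, Saturation on compact manifolds
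via Stone--Weierstrass type theorem, and forced nonlinear PDEs,
arXiv:2610.29914.

\bibitem{ColliOpt} P. Colli, H. Gomez, G. Lorenzo, G. Marinoschi, A. Reali and
E. Rocca, Optimal control of cytotoxic and antiangiogenic therapies on prostate
cancer growth, Math. Models Methods Appl. Sci. 31 (2021).

\bibitem{CRS} P. Colli, E. Rocca and J. Sprekels, Optimal control of a tumor
growth model with hyperbolic relaxation of the chemical potential,
arXiv:2603.14960.

\bibitem{DN} A. Duca and V. Nersesyan, Bilinear control and growth of Sobolev
norms for the nonlinear Schr\"odinger equation, arXiv:2101.12103.

\bibitem{DPU} A. Duca, E. Pozzoli and C. Urbani, On the small-time bilinear
control of a nonlinear heat equation: global approximate controllability and
exact controllability to trajectories, arXiv:2407.10521.

\bibitem{GLR} H. Garcke, K.~F. Lam and E. Rocca, Optimal control of treatment
time in a diffuse interface model of tumor growth, Appl. Math. Optim. 78 (2018),
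495--544.

\bibitem{GLS1} H. Garcke, K.~F. Lam and A. Signori, On a phase field model of
Cahn--Hilliard type for tumour growth with mechanical effects, Nonlinear Anal.
Real World Appl. 57 (2021), 103192.

\bibitem{GLS2} H. Garcke, K.~F. Lam and A. Signori, Sparse optimal control of a
phase field tumour model with mechanical effects, SIAM J. Control Optim. 59
(2021), 1555--1580.

\bibitem{GG} D. Gromoll and K. Grove, One-dimensional metric foliations in
constant curvature spaces, in: Differential Geometry and Complex Analysis,
Springer, Berlin, 1985.

\bibitem{Helm} G. Helmlinger, P.~A. Netti, H.~C. Lichtenbeld, R.~J. Melder and
R.~K. Jain, Solid stress inhibits the growth of multicellular tumor spheroids,
Nat. Biotechnol. 15 (1997), 778--783.

\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, Global
controllability of the Cahn--Hilliard equation, arXiv:2512.12562.

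\bibitem{KL} P. Kidger and T. Lyons, Universal approximation with deep narrow
networks, Proceedings of the 33rd Conference on Learning Theory, 2020.

\bibitem{LC} T. Levi-Civita, Famiglie di superficie isoparametriche
nell'ordinario spazio euclideo, Atti Accad. Naz. Lincei Rend. 26 (1937),
355--362.

\bibitem{LMR} S. Lin, R.~A.~E. Mendes and M. Radeschi, Manifold submetries from
compact homogeneous spaces, arXiv:2512.16606.

\bibitem{MM} S. Majumdar and D. Mondal, Small-time global controllability of a
class of bilinear fourth-order parabolic equations, arXiv:2512.23339.

\bibitem{MR} R.~A.~E. Mendes and M. Radeschi, Laplacian algebras, manifold
submetries and the inverse invariant theory problem, Geom. Funct. Anal. 30
(2020), arXiv:1908.05796.

\bibitem{ST} J. Sprekels and F. Tr\"oltzsch, Sparse optimal control of a phase
field system with singular potentials arising in the modeling of tumor growth,
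ESAIM Control Optim. Calc. Var. 27 (2021).
\end{thebibliography}

\end{document}
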